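# Local and global optimality on nonconvex compact sets: a Tietze–Nakajima theorem with a half-dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study what remains of the Tietze–Nakajima theorem when local convexity is replaced by the optimality condition it produces. Call a closed set $k$-exact if every local minimizer over it of a convex function of $k$ linear forms is a global minimizer over its convex hull. For compact sets, the local version of this property amounts to a KKT condition in terms of the local normal cone of Linh and Penot, together with a uniform radius for the local normals. For $k\ge 2$, we prove that all compact, connected, locally $k$-exact subsets of $\mathbb R^n$ are $k$-exact if and only if $n\le 2k$. No smoothness is assumed. In these dimensions we deduce necessary and sufficient conditions for global optimality in a class of problems with nonconvex feasible sets.

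## 1 Introduction

The KKT conditions can characterize global optimality even when the constraints are not convex. Lasserre [9] showed this for differentiable constraints that define a convex feasible set, under the Slater condition and a nondegeneracy assumption, and Martínez-Legaz [11] extended the result to tangentially convex data. Allevi, Martínez-Legaz and Riccardi [1] treated set constraints whose intersection is convex and solid. Their multipliers lie in the local normal cones $N^l$ of Linh and Penot [10], so that for one set $C$ and a convex objective $f$ their condition reads

$$0\in\partial f(x)+N^l_C(x).\tag{1}$$

The sets in [1] are assumed to be locally convex at the feasible points. Local convexity makes (1) necessary for local optimality. For a closed connected set that is locally convex everywhere, it also makes (1) sufficient for global optimality, because such a set is convex by the theorem of Tietze and Nakajima [14, 12].

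There are, however, sets that are nowhere locally convex and on which (1) characterizes global optimality for a large class of objectives. On a $k$-dimensional sphere it does so for every convex function that depends only on $k$ linear forms. This suggests the following question. *Suppose that, for these objectives, a connected set obeys the optimality conditions of a convex set near each of its points. Must it obey them globally?*

In this paper we answer the question for compact sets and $k\ge2$. We call the two properties *local $k$-exactness* and *$k$-exactness* (Definition 5). In $\mathbb R^n$ the answer is affirmative when $n\le 2k$ (Theorem 21). Every local normal is then a global normal, the objectives in question have no spurious local minimizers, and every linear image of the set in $\mathbb R^k$ is convex. When $n>2k$ all three conclusions can fail, even for a semialgebraic set that is the closure of a connected open set (Example 22). The case $k=n$ is the Tietze–Nakajima theorem for compact sets, so its local-to-global principle survives when up to half of the variables are removed from the objective. We do not treat unbounded sets or the case $k=1$, in which (1) holds automatically at local minimizers.

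The closest results we know are of three kinds. The Tietze–Nakajima theorems for maps (see [8] and its references) give convex images together with connected fibers, so they do not cover even the projection of a 2-sphere onto a plane. General criteria for hidden convexity rest on global hypotheses, such as a continuous selection of global maximizers of the Lagrangian [4] or descent paths from the relaxation to the feasible set [15]. Finally, a Morse function on a closed connected manifold has a single local minimum if it has no critical point of index one, a principle used in [2]. That argument needs smoothness and involves no dimension threshold. Our hypothesis is local, and the sets are arbitrary compact connected sets.

The proof has two parts. For $n<2k$ we double the variables and apply the theorem on sums [5]. The dimension count there follows the idea of Frankel's intersection theorem [7]; related counts occur in complex analysis [6, 13]. For $n=2k$ this count fails. We then use the first part to show that the local normals are those of finitely many compact convex sets, and we study how the $k$-dimensional faces of these sets can meet.

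We write $B(x,\epsilon)$ for the closed Euclidean ball and $d_C$ for the distance function of $C$. For any set $C$ and $x\in C$,

$$N_C(x):=\{v:\langle v,y-x\rangle\le0\ \text{ for all }y\in C\},\qquad N^l_C(x):=\bigcup_{\epsilon>0}N_{C\cap B(x,\epsilon)}(x).$$

The set of local maximizers of $\langle v,\cdot\rangle$ over $C$ is

$$M_C(v):=\{x\in C: v\in N^l_C(x)\}.$$

We drop the subscript when no confusion can arise, and we often identify $v$ with $\langle v,\cdot\rangle$. Throughout, $k\ge2$ is an integer, and $\mathcal F_k$ is the class of convex functions $f:\mathbb R^n\to\mathbb R$ of the form $\varphi\circ A$ with $A:\mathbb R^n\to\mathbb R^k$ linear. When a vector $u$ has been fixed, we call $\langle u,y\rangle$ the *height* of $y$ and write

$$Y^s:=\{y\in Y:\langle u,y\rangle\ge s\}.$$

## 2 Preliminaries

This section collects two known theorems and two elementary lemmas.

A closed set $C$ is *locally convex* at $x\in C$ if $C\cap B(x,\epsilon)$ is convex for some $\epsilon>0$. A function $f$ is *tangentially convex* at $x$ if its directional derivative $f'(x,\cdot)$ exists and is finite and convex. One then sets $\partial_Tf(x):=\partial f'(x,\cdot)(0)$, and calls $f$ *pseudoconvex* at $x$ if $f'(x,y-x)\ge0$ implies $f(y)\ge f(x)$. The first theorem is needed only for Corollary 23.

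**Theorem 1** [1, Corollary 25] *Let $C_1,\dots,C_m$ be closed sets whose intersection $S$ is convex with nonempty interior, and let each $C_i$ be locally convex at every point of $S$. Then $N_S(x)=\sum_{i=1}^mN^l_{C_i}(x)$ for all $x\in S$.*

A pair $(p,H)$, with $p\in\mathbb R^n$ and $H$ a symmetric matrix, is a *jet* of $C$ at $x\in C$ if

$$\langle p,z\rangle+\tfrac12\langle Hz,z\rangle\ge-o(\|z\|^2)\qquad\text{as }z\to0,\ x+z\in C.$$

A *limiting jet* at $x$ is a limit of jets at points of $C$ tending to $x$. The next statement is the theorem on sums, applied to the zero function on each factor of $C\times C$.

**Theorem 2** [5, Theorem 3.2] *Let $C\subseteq\mathbb R^n$ be closed, let $(x,y)$ be a local minimizer over $C\times C$ of a $C^2$ function $\psi$, and let $\delta>0$. Then there are limiting jets $(\nabla_x\psi(x,y),H_1)$ at $x$ and $(\nabla_y\psi(x,y),H_2)$ at $y$ such that*

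$$\begin{pmatrix}H_1&0\\0&H_2\end{pmatrix}\le\nabla^2\psi(x,y)+\delta I .$$

We call $u\neq0$ *generic* for $C$ if $\langle u,\cdot\rangle$ is injective on $M_C(u)$. All local maximizers of a generic vector are strict, since a sufficiently close point with the same value is again a local maximizer.

**Lemma 3** *Let $C$ be nonempty and compact. Then almost every vector has a unique maximizer over $C$, and almost every vector is generic for $C$.*

**Proof.** The maximizer is unique wherever the support function of $C$ is differentiable. For the second assertion, apply the first to all nonempty sets $C\cap(B\cup B')$, where $B$ and $B'$ are closed balls with rational centers and radii. ∎

**Lemma 4** *Let $C$ be compact and connected, and let $u$ be generic with $2\le|M(u)|<\infty$. Then, for some $t\in\mathbb R$, the set $\{x\in C:\langle u,x\rangle>t\}$ is a disjoint union of sets $X_1,\dots,X_q$, open in $C$ and each containing exactly one point of $M(u)$, such that*

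$$\operatorname{cl}X_1\cap\operatorname{cl}X_2\ne\emptyset.$$

*The sets $X_i^s$ are compact for $s>t$.*

**Proof.** A highest point of a nonempty clopen subset of $C^s$ belongs to $M(u)$. Hence $C^s$ has finitely many components, and each of them meets $M(u)$. Call $s$ *good* if no component contains two points of $M(u)$.

Every level above a good level is good. Levels $s'$ slightly below a good level $s$ are also good, because $C^{s'}$ lies in a small neighborhood of $C^s$ and contains no new point of $M(u)$. Large levels are good, and very low levels are not, since $C$ is connected. Thus the good levels form an interval $(t,+\infty)$.

For each $p_i\in M(u)$ of height greater than $t$, let $X_i$ be the union over $s>t$ of the components of $C^s$ that contain $p_i$. These sets are open in $C$ and partition its part above $t$. In particular, each $X_i^s$ is compact for $s>t$. The points of $C^t$ outside all the closures $\operatorname{cl}X_i$ are exactly the points of $M(u)$ of height $t$. If the closures were pairwise disjoint, $C^t$ would be a finite disjoint union of closed sets, each containing one point of $M(u)$. Then $t$ would be good, which it is not. ∎

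## 3 Local exactness

For a finite convex function $f$ and a point $y\in Y$, the inclusion $0\in\partial f(y)+N_Y(y)$ says that $y$ minimizes $f$ over $\operatorname{conv}Y$. The following definition thus expresses the exactness of a convex relaxation.

**Definition 5** *A closed set $C\subseteq\mathbb R^n$ is $k$-exact if*

$$0\in\partial f(y)+N_C(y)$$

*whenever $f\in\mathcal F_k$ and $y$ is a local minimizer of $f$ over $C$. It is locally $k$-exact at $x\in C$ if there is $\epsilon>0$ such that*

$$0\in\partial f(y)+N_{C\cap B(x,\epsilon)}(y)$$

*for all such $f$ and $y$ with $\|y-x\|<\epsilon$. It is locally $k$-exact if this holds at each of its points.*

**Proposition 6** *A compact set $C$ is locally $k$-exact if and only if the following two conditions hold.*

*a) Condition (1) holds at every local minimizer over $C$ of every $f\in\mathcal F_k$.*

*b) There is $r>0$ such that*

$$N^l_C(x)=N_{C\cap B(x,r)}(x)\qquad\text{for all }x\in C.\tag{2}$$

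**Proof.** Let $C$ be locally $k$-exact. By compactness, there is $r>0$ such that each ball $B(y,r)$ with $y\in C$ lies in the interior of one of the balls of Definition 5. This gives a), and taking $f$ linear gives b). Conversely, a) and b) give Definition 5 with $\epsilon=r/2$. ∎

**Proposition 7** *i) A closed set $C\subseteq\mathbb R^n$ is locally $n$-exact at $x$ if and only if it is locally convex at $x$.*

*ii) If $C$ is compact and $k$-exact, then $A(C)=A(\operatorname{conv}C)$ for every linear map $A:\mathbb R^n\to\mathbb R^k$.*

**Proof.** i) Local convexity clearly suffices. For the converse, take $\epsilon$ as in Definition 5 and $p\in\operatorname{conv}(C\cap B(x,\epsilon/3))$. A nearest point $y$ to $p$ in $C$ satisfies $\|y-x\|\le2\epsilon/3$. It therefore minimizes $\|\cdot-p\|^2$ over $\operatorname{conv}(C\cap B(x,\epsilon))$, so $p=y\in C$.

ii) For $b\in A(\operatorname{conv}C)$, a minimizer of $\|A\cdot-b\|^2$ over $C$ is also a minimizer over $\operatorname{conv}C$, where the minimum is zero. ∎

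**Proposition 8** *Let $\Sigma$ be the unit sphere of a $(k+1)$-dimensional subspace $E\subseteq\mathbb R^n$, and let $Q$ be nonempty, compact and convex. Then $\Sigma+Q$ is $k$-exact.*

**Proof.** Let $\sigma+q$, with $\sigma\in\Sigma$ and $q\in Q$, be a local minimizer of $f\in\mathcal F_k$. There is a unit vector $e\in E$ along which $f$ is constant. For $y\in\operatorname{conv}\Sigma$, the quadratic equation $\|y+\tau e\|^2=1$ has a real root with $\tau^2\le1-\|y\|^2$. Hence, for $(y,q')\in\operatorname{conv}\Sigma\times Q$ near $(\sigma,q)$,

$$f(y+q')=f(y+\tau e+q')\ge f(\sigma+q).$$

By convexity, $f(y+q')\ge f(\sigma+q)$ on all of $\operatorname{conv}\Sigma\times Q$. ∎

**Remark 9** *Condition b) cannot be dropped from our results, even when $k=n=2$. Let $C$ be the union of the disc $D=B((0,1),1)$ and the segment $[-1,1]\times\{0\}$. This set is locally convex except at the origin, where $N_C(0)=N_D(0)$. Hence a) holds, although $C$ is compact, connected and not convex.*

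## 4 Doubling the variables

In this section we use a weaker property than local $k$-exactness, because we will later need it for certain subsets of $C$.

**Definition 10** *A compact set $C$ has property $W(k,r)$ if, for every convex quadratic function $f$ whose Hessian has rank at most $k-1$ and every strict local minimizer $x$ of $f$ over $C$,*

$$\langle\nabla f(x),y-x\rangle\ge0\qquad\text{for all }y\in C\text{ with }\|y-x\|<r.$$

Such functions belong to $\mathcal F_k$, so a compact locally $k$-exact set has property $W(k,r)$ with $r$ as in (2). Under $W(k,r)$, distinct local maximizers of a generic vector are at distance at least $r$. Their number is therefore bounded independently of the vector.

**Lemma 11** *Let $C$ have property $W(k,r)$, and let $(p,H)$ be a limiting jet at $x$. If $\langle p,y-x\rangle<0$ for some $y\in C$ with $\|y-x\|<r$, then $H$ is positive semidefinite on a $k$-dimensional subspace of $p^\perp$.*

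**Proof.** The two strict inequalities persist for nearby jets, and the conclusion passes to limits by compactness of the Grassmannian. So we may assume that $(p,H)$ is a jet.

Suppose that the conclusion fails. Diagonalize the restriction of the quadratic form $H$ to $p^\perp$, and let $\Pi$ be the orthogonal projection onto the span of the eigenvectors with nonnegative eigenvalues. Then $\Pi$ has rank at most $k-1$, and $H$ is negative definite on $p^\perp\cap\ker\Pi$. Hence, for large $c>0$, the form

$$c\langle p,z\rangle^2+c\|\Pi z\|^2-\tfrac12\langle Hz,z\rangle$$

is positive definite. For small $z\ne0$ with $x+z\in C$, the jet inequality gives

$$\langle p,z\rangle+c\langle p,z\rangle^2+c\|\Pi z\|^2>0.$$

It follows that $\langle p,z\rangle+2c\|\Pi z\|^2>0$. This is obvious if $\langle p,z\rangle>0$, and otherwise we use $c\langle p,z\rangle^2\le-\frac12\langle p,z\rangle$.

Thus $x$ is a strict local minimizer of $\langle p,\cdot-x\rangle+2c\|\Pi(\cdot-x)\|^2$, whose gradient at $x$ is $p$. This contradicts $W(k,r)$. ∎

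**Proposition 12** *Let $n<2k$, and let $C\subseteq\mathbb R^n$ be a nonempty compact connected set with property $W(k,r)$. Then every generic vector has exactly one local maximizer over $C$.*

**Proof.** Suppose that a generic $u$ has more than one, and take $t,X_1,X_2$ from Lemma 4. Choose $s>s'>t$ such that $\rho:=\operatorname{dist}(X_1^s,X_2^s)<r$. By compactness, $\rho>0$. For $j\in\mathbb N$ put

$$\beta(x):=\frac1je^{\,j(s-\langle u,x\rangle)},\qquad\psi(x,y):=\tfrac12\|x-y\|^2+\beta(x)+\beta(y).$$

The minimum of $\psi$ over $Z:=X_1^{s'}\times X_2^{s'}$ is at most $\rho^2/2+2/j$. Hence, as $j\to\infty$, all cluster points of minimizers lie in $X_1^s\times X_2^s$. Consequently $\|x-y\|\to\rho$ and $\beta(x)+\beta(y)\to0$ along minimizers.

Fix $j$ so large that at every minimizer both heights exceed $s'$, $\|x-y\|<r$, and $\beta(x)+\beta(y)<\frac12\|x-y\|^2$. At these points, convexity gives

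$$\langle\nabla_x\psi(x,y),y-x\rangle\le\psi(y,y)-\psi(x,y)<0,$$

and likewise $\langle\nabla_y\psi(x,y),x-y\rangle<0$.

Now let $(x,y)$ minimize $\psi_\eta:=\psi-\frac\eta2(\|x\|^2+\|y\|^2)$ over $Z$, and let $(p_1,p_2):=\nabla\psi_\eta(x,y)$. By compactness, for all small $\eta>0$ both heights still exceed $s'$, and

$$\|x-y\|<r,\qquad\langle p_1,y-x\rangle<0,\qquad\langle p_2,x-y\rangle<0.$$

In particular, $(x,y)$ is a local minimizer over $C\times C$. Apply Theorem 2 with $\delta=\eta/2$. By Lemma 11, each $H_i$ is positive semidefinite on a $k$-dimensional subspace of $p_i^\perp$. Since $2k>n$, the two subspaces share a unit vector $d$.

With $\lambda:=j(\beta(x)+\beta(y))$ we have $p_1+p_2=-\lambda u-\eta(x+y)$. As $d$ is orthogonal to this vector, $|\langle u,d\rangle|\le\eta\|x+y\|/\lambda$. Evaluating the matrix inequality of Theorem 2 at $(d,d)$, we obtain

$$0\le j\lambda\langle u,d\rangle^2-2\eta+\eta\le\frac{j\|x+y\|^2}{\lambda}\,\eta^2-\eta .$$

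The coefficient of $\eta^2$ is bounded on $Z$, so this is false for small $\eta$. ∎

## 5 The peaks of a linear function

In this section $C$ is nonempty, compact and locally $k$-exact, and $r$ is as in (2). By (2), the map $v\mapsto M(v)$ has a closed graph. For $v\neq0$, we call the connected components of $M(v)$ the *peaks* of $v$.

**Lemma 13** *The number $\nu(v)$ of peaks of $v\neq0$ is bounded independently of $v$. The peaks $P_i$ of $v$ have pairwise disjoint compact neighborhoods $V_i$ in $C$ with the following properties.*

*i) $P_i$ is the set of maximizers of $v$ over $V_i$.*

*ii) For $v'$ near $v$, the sets $V_i$ cover $M(v')$, and the maximizers of $v'$ over each $V_i$ belong to $M(v')$. In particular, $\nu(v')\ge\nu(v)$.*

**Proof.** Let $x\in M(v)$ and $y\in C$ with $\|y-x\|<r$. By (2), $\langle v,y\rangle\le\langle v,x\rangle$, and equality implies $y\in M(v)$. In particular, $v$ is locally constant on the compact set $M(v)$.

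Consider any finite partition of $M(v)$ into nonempty compact sets $P_i$ on each of which $v$ is constant. For small $\delta\in(0,r)$, the sets $V_i:=\{y\in C:d_{P_i}(y)\le\delta\}$ are disjoint and satisfy i). For $v'$ near $v$, the maximizers of $v'$ over $V_i$ lie at distance less than $\delta$ from $P_i$, so they belong to $M(v')$. The $V_i$ cover $M(v')$ because the graph of $M$ is closed.

Taking $v'$ generic, we see that the number of parts is bounded independently of $v$ and of the partition. Every finite partition of $M(v)$ into clopen sets has a refinement of the above kind. So the number of components obeys the same bound, and we may take the components as the $P_i$. ∎

We call the $V_i$ *isolating neighborhoods*.

**Lemma 14** *Every peak $P$ has property $W(k,r)$. If $n=2k$, then $M_P(w)$ is a singleton for almost every $w\in\mathbb R^n$.*

**Proof.** Let $P$ be a peak of $v$ with isolating neighborhood $V$. Let $f$ be as in Definition 10, and let $x$ be its unique minimizer over $P\cap B(x,\delta)$, where $C\cap B(x,\delta)\subseteq V$. Let $x_j$ minimize $f-j\langle v,\cdot\rangle\in\mathcal F_k$ over $C\cap B(x,\delta)$. Then

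$$f(x_j)+j\langle v,x-x_j\rangle\le f(x),\qquad\langle v,x-x_j\rangle\ge0.$$

So every cluster point of $(x_j)$ lies in $P$ and has value at most $f(x)$. Hence $x_j\to x$, and $x_j$ is eventually a local minimizer over $C$. For $y\in P$ with $\|y-x\|<r$ and $j$ large, Proposition 6 gives

$$\langle\nabla f(x_j),y-x_j\rangle\ge j\langle v,y-x_j\rangle\ge0.$$

Letting $j\to\infty$ proves $W(k,r)$.

The set $P$ lies in a hyperplane. It has property $W(k,r)$ within that hyperplane too, as one sees by composing with the orthogonal projection. If $n=2k$, the hyperplane has dimension less than $2k$, so Proposition 12 and Lemma 3 give the second assertion. ∎

**Proposition 15** *If $n=2k$, then $\nu$ is constant on $\mathbb R^n\setminus\{0\}$.*

**Proof.** Let $\bar\nu$ be the maximum of $\nu$. The set $\Omega$ on which it is attained is open by Lemma 13. Suppose that $\Omega\neq\mathbb R^n\setminus\{0\}$. Then $\Omega$ has a nonzero boundary point. Choose $\bar v\in\Omega$ close to it, so that a nearest point $v$ to $\bar v$ in $\mathbb R^n\setminus\Omega$ is nonzero. We have $\nu(v)<\bar\nu$, and $\Omega$ contains the open ball with center $\bar v$ and radius $\|\bar v-v\|$.

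By Lemma 14, there is $w$ with $\langle w,\bar v-v\rangle>0$ that has exactly one local maximizer over each peak of $v$. Since $w$ points into the ball, we can choose $\tau_j\downarrow0$ and $w_j\to w$ such that the vectors $v_j:=v+\tau_jw_j$ lie in $\Omega$ and are generic for $C$.

Each $M(v_j)$ consists of $\bar\nu$ points at mutual distances at least $r$. Along a subsequence, they converge to $\bar\nu$ distinct points of $M(v)$. Two of these limits lie in the same peak $P$.

Let $x=\lim x_j$ be either of the two, with $x_j\in M(v_j)$, and let $y\in P$ with $\|y-x\|<r$. For large $j$ we have $\langle v_j,y-x_j\rangle\le0$ by (2), and $\langle v,y-x_j\rangle\ge0$ by Lemma 13 i). Hence $\langle w_j,y-x_j\rangle\le0$, and in the limit $\langle w,y-x\rangle\le0$. Thus $M_P(w)$ contains two points, a contradiction. ∎

**Corollary 16** *Let $n=2k$. The peaks of the vectors $v\ne0$ can be labeled $P_1(v),\dots,P_\nu(v)$ so that the following hold.*

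*i) If $V_1,\dots,V_\nu$ are isolating neighborhoods of $P_1(v),\dots,P_\nu(v)$, then $P_i(v')=M(v')\cap V_i$ for $v'$ near $v$. In particular, each $P_i$ has a closed graph over $\mathbb R^n\setminus\{0\}$.*

*ii) There are compact convex sets $K_1,\dots,K_\nu$ such that $x\in P_i(v)$ implies $x\in K_i$ and $v\in N_{K_i}(x)$.*

**Proof.** By Lemma 13 and Proposition 15, each set $M(v')\cap V_i$ is exactly one peak when $v'$ is near $v$. This labels the peaks locally. The local labelings have closed graphs, so any two of them differ by a locally constant permutation. They therefore define a $\nu$-sheeted covering of $\mathbb R^n\setminus\{0\}$. Since $n\ge4$, this space is simply connected and the covering is trivial. This proves i).

Let $h_i(v)$ be the value of $v$ on $P_i(v)$, and set $h_i(0):=0$. For $v'$ near $v\neq0$,

$$h_i(v')=\max_{y\in V_i}\langle v',y\rangle.\tag{3}$$

Hence $h_i$ is continuous away from the origin and convex on every segment avoiding it. It is continuous at the origin because $C$ is bounded, so by approximation it is convex on every segment. It is positively homogeneous, because $M(\lambda v)=M(v)$ for $\lambda>0$ and the labels are constant along rays by i). Thus $h_i$ is the support function of a compact convex set $K_i$. For $x\in P_i(v)$, (3) gives $x\in\partial h_i(v)$, which is ii). ∎

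## 6 Caps

Fix $u\ne0$. We now isolate the relation between the sets $X_i$ of Lemma 4 and the sets $K_i$ of Corollary 16.

**Definition 17** *Let $K$ be compact and convex. A set $X\subseteq\{x\in K:\langle u,x\rangle>t\}$ is a cap of $K$ above $t$ if the following hold.*

*a) $X^s$ is compact for all $s>t$.*

*b) $X$ contains a highest point of $K$.*

*c) Every local minimizer over $X$ of a differentiable $f\in\mathcal F_k$ minimizes $f$ over $K$.*

The last step of the next proof adapts the classical argument that a tight surface contains the edges of its convex hull (cf. [3]).

**Lemma 18** *Let $X$ be a cap of $K$ above $t$.*

*i) Let $T$ be a closed convex set invariant under translations by a subspace of codimension at most $k-1$. Then every strict local maximizer of a linear function over $X\cap T$ maximizes it over $K\cap T$.*

*ii) $X$ contains every point of height greater than $t$ that lies in a face of $K$ of dimension at most $k$.*

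**Proof.** i) Let $x$ be the unique maximizer of $w$ over $X\cap T\cap B(x,\delta)$, with $X\cap B(x,\delta)$ compact. The functions $f_j:=jd_T^2-\langle w,\cdot\rangle$ are differentiable and belong to $\mathcal F_k$. Let $x_j$ minimize $f_j$ over $X\cap B(x,\delta)$. From $f_j(x_j)\le f_j(x)$ we get $x_j\to x$, so by c) the point $x_j$ eventually minimizes $f_j$ over $K$. For $p\in K\cap T$ this gives

$$\langle w,p\rangle=-f_j(p)\le-f_j(x_j)\le\langle w,x_j\rangle\to\langle w,x\rangle.$$

ii) Let $p$ be such a point, let $s$ be its height, and let $E$ be the hyperplane of height $s$. The set $X$ meets $E$. Otherwise a lowest point of $X^s$, which is nonempty by b), would be a local minimizer of $u$ over $X$ lying higher than $p$, contrary to c).

By Lemma 3 and i) with $T=E$, the compact sets $X\cap E$ and $K\cap E$ have the same support function. Hence $X$ contains all extreme points of $K\cap E$.

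We argue by induction on the dimension $d\le k$ of the smallest face $F$ of $K$ containing $p$. If $p$ is an extreme point of $K\cap E$, as it is when $d=0$, we are done. Otherwise there is a line $\ell\subseteq E\cap\operatorname{aff}F$ such that $p$ is interior to the segment $G:=F\cap\ell=[a,b]$. The points $a$ and $b$ lie in faces of smaller dimension, so they belong to $X$. Choose an affine subspace $L$ of codimension $d-1$ with $L\cap\operatorname{aff}F=\ell$. Then $G$ is a face of $Q:=K\cap L$.

Suppose that $p\notin X$, and let $V:=G+B(0,\delta)$. For small $\delta$, the set $X\cap L\cap V$ is compact and misses the hyperplane through $p$ orthogonal to $\ell$. This hyperplane splits it into disjoint compact sets $Y_a\ni a$ and $Y_b\ni b$.

Since $Q\setminus G$ is convex, the compact set $\operatorname{conv}(Q\setminus\operatorname{int}V)$ is disjoint from $G$. So the vectors $w$ that are larger at every point of $G$ than at every point of $Q\setminus\operatorname{int}V$ form a nonempty open set. Choose one that has unique maximizers over $Q$, $Y_a$ and $Y_b$.

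The last two maximizers lie in $\operatorname{int}V$, so they are strict local maximizers over $X\cap L$. By i), both maximize $w$ over $Q$. This contradicts uniqueness. ∎

**Proposition 19** *Let $n\le2k$, let $X_i$ be a cap of $K_i$ above $t_i$ for $i=1,2$, and let $s>\max\{t_1,t_2\}$.*

*i) If $K_1^s\cap K_2^s\neq\emptyset$, then at least one of the sets $X_1^s\cap K_2^s$ and $K_1^s\cap X_2^s$ is nonempty.*

*ii) If both of these sets are nonempty, then $X_1^s\cap X_2^s\ne\emptyset$.*

**Proof.** Put $Q:=K_1\cap K_2$.

i) Take an extreme point $p$ of $Q$ of height at least $s$, and let $F_i$ be the smallest face of $K_i$ containing it. Since $p$ is extreme in $Q$ and relatively interior to each $F_i$, the affine hulls of $F_1$ and $F_2$ meet only at $p$. Thus $\dim F_1+\dim F_2\le n\le2k$, and Lemma 18 ii) applies to one of the two faces.

ii) Fix $s'$ with $\max\{t_1,t_2\}<s'<s$. Each compact set $Y_i:=X_i^{s'}\cap Q$ contains a point of height at least $s$. Choose $w$ with unique maximizers $y_1,y_2,q$ over $Y_1,Y_2,Q$, and so close to $u$ that $y_1$ and $y_2$ have heights greater than $s'$.

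We claim that $y_1\in X_2$ or $y_1=q$. Suppose that $y_1\notin X_2$. By Lemma 18 ii), the smallest face $F$ of $K_2$ containing $y_1$ has dimension at least $k+1$, hence codimension at most $k-1$. The set

$$T:=\operatorname{aff}F+\mathbb R_+(q-y_1)$$

is therefore admissible in Lemma 18 i). Since $y_1$ is relatively interior to $F$, the points of $T$ near $y_1$ lie in $\operatorname{conv}(F\cup\{q\})\subseteq K_2$. So the points of $X_1\cap T$ near $y_1$ lie in $Y_1$, and $y_1$ is a strict local maximizer of $w$ over $X_1\cap T$. It then maximizes $w$ over $K_1\cap T$, which contains $q$. Hence $y_1=q$, proving the claim.

Symmetrically, $y_2\in X_1$ or $y_2=q$. In every case $X_1^{s'}\cap X_2^{s'}\ne\emptyset$. Letting $s'\uparrow s$, we conclude by compactness. ∎

**Lemma 20** *Let $n=2k$, and let $C$ be compact, connected and locally $k$-exact. Let $u,t,X_1,\dots,X_q$ be as in Lemma 4, and number the peaks in Corollary 16 so that $P_i(u)\subseteq X_i$ for $i\le q$. Then $X_i$ is a cap of $K_i$ above $t$.*

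**Proof.** We first show that

$$M(v)\cap X_i\subseteq P_i(v)\qquad\text{for all }v\ne0.\tag{4}$$

Let $x\in P_l(v)\cap X_i$ have height $s$, and fix $s'\in(t,s)$. Assume first that $v$ is not a negative multiple of $u$, so that $v_\lambda:=(1-\lambda)v+\lambda u\neq0$ for $\lambda\in[0,1]$. Since $P_l$ has a closed graph, there is a largest $\lambda\in[0,1]$ such that $P_l(v_\lambda)$ contains a point $y\in X_i^s$.

Suppose that $\lambda<1$, and let $V$ be an isolating neighborhood of $P_l(v_\lambda)$. For $\mu\in(\lambda,1)$, let $y_\mu$ maximize $v_\mu$ over $V\cap X_i^{s'}$. We have $v_\mu=av_\lambda+bu$ with $a,b>0$, while

$$\langle v_\mu,y_\mu-y\rangle\ge0\ge\langle v_\lambda,y_\mu-y\rangle.$$

Hence $\langle u,y_\mu\rangle\ge\langle u,y\rangle\ge s$. As $\mu\downarrow\lambda$, the same inequalities show that all cluster points of $y_\mu$ lie in $P_l(v_\lambda)$. Thus, for $\mu$ close to $\lambda$, the set $V\cap X_i^{s'}$ is a neighborhood of $y_\mu$ in $C$, and $y_\mu\in M(v_\mu)\cap V=P_l(v_\mu)$. This contradicts the choice of $\lambda$.

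So $\lambda=1$. As $X_i$ contains only one point of $M(u)$, we get $l=i$.

If $v$ is a negative multiple of $u$, the connected set $P_l(v)$ has constant height $s$ and is therefore contained in $X_i$. Since $X_i$ is open in $C$, it contains $P_l(v')$ for all $v'$ near $v$, and the previous case gives $l=i$. This proves (4).

Next we show that $X_i\subseteq K_i$. Let $x\in X_i$, $t<s'<\langle u,x\rangle$ and $v\notin\mathbb Ru$. Let $y$ minimize

$$f:=j\langle u,\cdot-x\rangle^2-\langle v,\cdot\rangle\in\mathcal F_2\subseteq\mathcal F_k$$

over $X_i^{s'}$. For large $j$ its height exceeds $s'$, so it is a local minimizer over $C$. Since $\nabla f(y)\ne0$, (1) and (4) give $y\in P_i(-\nabla f(y))\subseteq K_i$. From $f(y)\le f(x)$ we obtain

$$\langle v,x\rangle\le\langle v,y\rangle\le\max_{p\in K_i}\langle v,p\rangle.$$

The vectors $v\notin\mathbb Ru$ are dense, so $x\in K_i$.

Condition a) of Definition 17 is part of Lemma 4, and b) follows from $P_i(u)\subseteq X_i$. Finally, let $x$ be a local minimizer over $X_i$ of a differentiable $f\in\mathcal F_k$. By (1) and (4), either $\nabla f(x)=0$ or $x\in P_i(-\nabla f(x))$. In both cases $-\nabla f(x)\in N_{K_i}(x)$, which is c). ∎

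## 7 Main result

We can now pass from local to global exactness.

**Theorem 21** *Let $k\ge2$ and $n\le2k$. Every compact, connected, locally $k$-exact set $C\subseteq\mathbb R^n$ is $k$-exact. Moreover,*

$$N^l_C(x)=N_C(x)\qquad\text{for all }x\in C,\tag{5}$$

*and $A(C)$ is convex for every linear map $A:\mathbb R^n\to\mathbb R^k$.*

**Proof.** We may assume that $C\neq\emptyset$. We first prove that every generic $u$ has exactly one local maximizer. For $n<2k$ this is Proposition 12. Let $n=2k$, suppose that $u$ has more than one, and take $t$, $X_i$ and $K_i$ as in Lemma 20.

Since the closures of $X_1$ and $X_2$ meet, we can choose $s>t$ such that both sets have points higher than $s$ and

$$0<\rho:=\operatorname{dist}(X_1^s,X_2^s)<r.$$

Consider the compact sets

$$D:=K_1^s-K_2^s,\qquad D_1:=X_1^s-K_2^s,\qquad D_2:=K_1^s-X_2^s.$$

For $z\in\mathbb R^n$, the set $X_2+z$ is a cap of $K_2+z$ above $t+\langle u,z\rangle$. Moreover, for any sets $Y_1$ and $Y_2$, one has $z\in Y_1^s-Y_2^s$ exactly when $Y_1\cap(Y_2+z)$ contains a point of height at least $s+\max\{0,\langle u,z\rangle\}$. Applying Proposition 19 at this height, for each $z$, we get

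$$D_1\cup D_2=D,\qquad D_1\cap D_2=X_1^s-X_2^s.$$

The convex set $D\cap\operatorname{int}B(0,\rho)$ is thus covered by the closed sets $D_1$ and $D_2$, which do not meet inside it. By connectedness it misses one of them. By symmetry we may assume that it misses $D_1$, so that $\operatorname{dist}(X_1^s,K_2^s)=\rho$.

Take $x\in X_1^s$ and $y\in X_2^s$ with $\|x-y\|=\rho$. Then $y$ is the projection of $x$ onto the convex set $K_2^s$. As $K_2$ has points higher than $s$, the sum rule for normal cones gives $\lambda\ge0$ such that

$$v:=x-y+\lambda u\in N_{K_2}(y),\qquad\lambda(\langle u,y\rangle-s)=0.$$

The set $X_2\subseteq K_2$ is a neighborhood of $y$ in $C$, so $v\in N^l_C(y)$. Since $\rho<r$, (2) yields

$$0\ge\langle v,x-y\rangle=\rho^2+\lambda(\langle u,x\rangle-s)>0,$$

which is absurd. Hence every generic vector has a single local maximizer, necessarily the global one.

Now let $0\ne v\in N^l_C(x)$, and let $V$ be an isolating neighborhood of the peak of $v$ containing $x$. By Lemma 13 ii), every generic $u$ near $v$ has the same maximum over $V$ as over $C$. Letting $u\to v$, we see that $x$ maximizes $v$ over $C$. This proves (5). Together with Proposition 6 a), it shows that $C$ is $k$-exact. The last assertion follows from Proposition 7 ii). ∎

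By Proposition 7, the case $k=n$ is the Tietze–Nakajima theorem for compact sets. Two linked spheres show that the bound $n\le2k$ is optimal for every $k\ge2$.

**Example 22** *Let $n\ge2k+1$. In the subspace $\mathbb R\times\mathbb R^k\times\mathbb R^k$ of $\mathbb R^n$, consider the $k$-spheres*

$$\Sigma_1:=\{(a,b,0):a^2+\|b\|^2=1\},\qquad\Sigma_2:=\{(\tfrac32-\alpha,0,c):\alpha^2+\|c\|^2=1\}.$$

*Put $T_i:=\Sigma_i+B(0,\rho)$ and $C:=T_1\cup T_2$. For $\rho$ slightly larger than $\frac14$, the set $C$ is compact, semialgebraic, locally $k$-exact, and the closure of a connected open set. Nevertheless, all three conclusions of Theorem 21 fail for it.*

To verify this, note that the squared distance between a point of $\Sigma_1$ and a point of $\Sigma_2$ is

$$2(\tfrac32-a)(\tfrac32-\alpha)-\tfrac14.$$

Its minimum is $\frac14$, attained only at $a=\alpha=1$. For $\rho=\frac14$, therefore, $T_1\cap T_2$ consists of the single point $z:=(\frac34,0,0)$, which lies in $\operatorname{conv}\Sigma_1\cap\operatorname{conv}\Sigma_2$. For slightly larger $\rho$ the two open tubes overlap and, by compactness,

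$$T_1\cap T_2\subseteq\operatorname{int}B(z,\tfrac14)\subseteq\operatorname{int}\operatorname{conv}T_1\cap\operatorname{int}\operatorname{conv}T_2.$$

Each $T_i$ is $k$-exact by Proposition 8. Near a point outside $T_1\cap T_2$, the set $C$ coincides with one of the $T_i$, so it is locally $k$-exact there. Near a point of $T_1\cap T_2$, a local minimizer $y$ of $f\in\mathcal F_k$ over $C$ is a local minimizer over some $T_i$. It then minimizes $f$ over $\operatorname{conv}T_i$, which is a neighborhood of $y$, so $0\in\partial f(y)$. Hence $C$ is locally $k$-exact.

The point $(1+\rho,0,0)$ is a strict local maximizer of the first coordinate over $C$, whose global maximum is $\frac52+\rho$. So $C$ is not $k$-exact and (5) fails. The projection of $C$ onto the first two coordinates is the union of the disc $B(0,1+\rho)$ and the closed $\rho$-neighborhood of $[\frac12,\frac52]\times\{0\}$. It contains $(0,1+\rho)$ and $(\frac52+\rho,0)$ but not their midpoint, so it is not convex.

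We close by returning to the problem

$$(\mathcal P)\qquad\text{minimize } f(x)\quad\text{subject to } x\in C_i,\quad i=0,1,\dots,m,$$

whose feasible set may now be nonconvex and even disconnected.

**Corollary 23** *Let $k\ge2$ and $n\le2k$, and let $C_0\subseteq\mathbb R^n$ be compact, connected and locally $k$-exact. Let $C_1,\dots,C_m$ and $S$ be as in Theorem 1, with $C_0\cap\operatorname{int}S\ne\emptyset$. Assume that $S$ and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are invariant under translations by a common subspace $L$ of codimension at most $k$, and that $f$ is finite and tangentially convex at the feasible point $\bar x$. If $\bar x$ is a global minimizer of $(\mathcal P)$, then*

$$0\in\partial_Tf(\bar x)+\sum_{i=0}^mN^l_{C_i}(\bar x).\tag{6}$$

*The converse holds when $f$ is pseudoconvex at $\bar x$.*

**Proof.** Let $K:=\operatorname{conv}C_0$. By Theorem 21 and Proposition 7 ii), $K+L=C_0+L$. Thus every point of $K\cap S$ has a feasible translate with the same value of $f$. Consequently, $\bar x$ solves $(\mathcal P)$ if and only if it minimizes $f$ over the convex set $K\cap S$.

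Since $K$ meets $\operatorname{int}S$, (5) and Theorem 1 give

$$N_{K\cap S}(\bar x)=N_K(\bar x)+N_S(\bar x)=\sum_{i=0}^mN^l_{C_i}(\bar x).$$

Hence (6) says that $\bar x$ minimizes the finite convex function $f'(\bar x,\cdot-\bar x)$ over $K\cap S$. This is necessary for $\bar x$ to minimize $f$ over $K\cap S$, and it is sufficient under pseudoconvexity. ∎

When $L=\{0\}$ and $C_0$ is a ball centered at $\bar x$, Corollary 23 reduces to [1, Theorem 23].
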